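\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{{\cal F}}

\begin{document}

\title{Exact identification of a stochastic process driven by Ornstein-Uhlenbeck noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a stationary solution of $\dot X=f(X)+g(X)\eta$, where $g>0$ and $\eta$ is unobserved Ornstein-Uhlenbeck noise with correlation time $\theta$. Lehle and Peinke recover $f$, $g$ and $\theta$ from the conditional increments of $X$, to first order in $\theta$ and for small lags. We prove two exact results, valid for every $\theta>0$. First, if the coefficients are smooth with polynomially bounded derivatives and $X$ has finite moments, the quadratic and cubic terms in the lag of the conditional mean and variance give $f$, $g$ and $\theta$ in closed form. Second, among models whose drift approaches a linear restoring force sufficiently fast after the transformation to additive noise, the joint law of $X_0$ and $X_\tau$ at one arbitrary lag $\tau>0$ determines $f$, $g$ and $\theta$. In both results the only exceptions are the models that this transformation makes exactly linear, and for these we find the remaining ambiguity. The second result gives a strongly consistent estimator on compact nonparametric classes at any fixed sampling step.
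\end{abstract}

\maketitle

\section{Introduction}

Fluctuating forces in real systems have a finite memory. The standard model for a scalar quantity $X_t$ exposed to such a force is \cite{haenggi}
\begin{equation}\label{model}
\dot X=f(X)+g(X)\,\eta,\qquad d\eta=-\frac1\theta\,\eta\,dt+\frac1\theta\,dW,
\end{equation}
where $W$ is a Wiener process and $\theta>0$ is the correlation time. Usually only $X$ is measured, and $X$ alone is not a Markov process. The task is to find $f$, $g$ and $\theta$ from its stationary statistics.

Lehle and Peinke \cite{lp} extended the direct estimation method \cite{friedrich} to this problem. They use the mean and variance of the increment $\Delta X=X_\tau-X_0$, conditioned on $X_0$. For $\tau=O(\varepsilon)$ and $\theta=O(\varepsilon^2)$ they approximate these moments by three regression functions, and the fitted coefficients give $f$ and $g$ to first order in $\theta$. Both the lag and the correlation time must thus be small compared with the time scale of $X$.

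Later work has relaxed the condition on $\theta$. Willers and Kamps \cite{wk} fit the Euler discretization of Eq.~(\ref{model}) to triples of successive values. They show that the linear model is unique up to an exchange of its two time scales, and they expect on numerical grounds that nonlinear models are unique. For additive noise, Dieball \emph{et al.} \cite{dieball} eliminate the noise memory between two successive increments and approximate the remaining drift integrals by the trapezoidal rule. Lien \emph{et al.} \cite{lien1,lien2} use derivatives of correlation functions for linear and quadratic drift. These methods, like those for second order equations \cite{lp15,brueckner}, need a small sampling step. Pavliotis, Reich and Zanoni \cite{prz} estimate a parametric drift from continuous observations in the limit $\theta\to0$. Identification at a fixed lag is known for fully observed reversible diffusions \cite{hst,ghr,nickl}. It rests on the spectral decomposition of the Markov transition operator, which here acts on a partly hidden state.

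We show that the two-time statistics of $X$ determine the model exactly, for every $\theta>0$. Throughout, $g$ is positive, and we set aside the models that become linear when the noise is made additive. For those, uniqueness can fail, and we describe how.

Theorem~\ref{thm1} uses the same two conditional moments as Ref.~\cite{lp} and replaces the perturbative inversion by a closed one. It assumes smooth coefficients of polynomial growth and finite moments. In this class it settles the uniqueness question of Ref.~\cite{wk}.

Theorem~\ref{thm2}, our main result, also removes the small lag. The law of the pair $(X_0,X_\tau)$ for one arbitrary $\tau>0$ determines both functions and the correlation time. Here the transformed drift must be asymptotically linear in the sense of Eq.~(\ref{B}), with an unknown slope. On bounded intervals, $f$ and $g>0$ may be arbitrary $C^1$ functions. The proof reweights the pair so that the process passes through any bounded region at high speed, and reads the model from the first two terms of the resulting expansion. The reweighting is the classical exponential tilt of large deviation theory. The idea of probing a force with fast particles comes from inverse scattering \cite{enss}.

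Section~\ref{sec_force} fixes the setting, and Sec.~\ref{sec_moments} inverts the conditional moments. Section~\ref{sec_gauss} states two asymptotic formulas, from which Sec.~\ref{sec_lag} derives the result for a single lag. An estimator is given in Sec.~\ref{sec_est} and examples in Sec.~\ref{sec_ex}. The appendices prove the lemmas.

\section{Stochastic force and velocity}\label{sec_force}

A \emph{model} is a triple $(f,g,\theta)$ with $f,g\in C^1(\RR)$, $g>0$ and $\theta>0$, for which Eq.~(\ref{model}) has a stationary solution. We consider this solution for $t\in\RR$. Its history up to time $t$ is $\cF_t$, and later increments of $W$ are independent of $\cF_t$. We write $\kappa=1/\theta$, and $\av{\cdot|x}$ denotes the mean conditioned on $X_0=x$.

The Lamperti transformation makes the noise additive:
\begin{equation}\label{lamperti}
h(x):=\int_0^x\frac{ds}{g(s)},\qquad b:=\frac fg\circ h^{-1},\qquad \frac{d}{dt}h(X)=b(h(X))+\eta .
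\end{equation}
Note that $b'(h(x))=g(f/g)'(x)$. We call a model \emph{essentially linear} if $g(f/g)'$ is a constant $-\gamma$. In that case $\gamma>0$. Otherwise $h(X_t)$, given $\cF_0$, would be Gaussian with a variance that diverges as $t\to\infty$, which contradicts stationarity.

We also use the familiar second order form \cite{haenggi}. The velocity $V=f(X)+g(X)\eta$ obeys
\begin{equation}\label{second}
dX=V\,dt,\qquad dV=a(X,V)\,dt+\sigma(X)\,dW,\qquad a(x,v):=\frac{\sigma'}{\sigma}v^2-\Gamma v+F,
\end{equation}
with
\begin{equation}\label{sFG}
\sigma:=g/\theta,\qquad F:=f/\theta,\qquad \Gamma:=1/\theta-g\,(f/g)'.
\end{equation}
The following facts are proved in Appendix~\ref{app_erg}.

\begin{lemma}\label{lem_erg}
The stationary law of a model is unique, and for each $\tau>0$ the chain $(X_{n\tau},\eta_{n\tau})$ is ergodic. The pair $(X_0,X_\tau)$ has an almost everywhere positive density. If $p$ is the density of $X_0$, then $p(x)\av{V^2|x}$ has a positive essential infimum on each bounded interval.
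\end{lemma}

\section{Conditional moments of $\Delta X$}\label{sec_moments}

In this section we assume:

\smallskip
\noindent{\bf (A)} The functions $f$ and $g$ are smooth, they and each of their derivatives grow at most polynomially, and all moments of $X_0$ are finite.
\smallskip

Let $\cal P$ be the algebra of smooth functions of $(x,\eta)$ that, together with each derivative, grow at most polynomially. It is preserved by the generator
\[
L=(f+g\eta)\,\partial_x-\kappa\eta\,\partial_\eta+\tfrac12\kappa^2\partial_\eta^2,
\]
and it contains $v=Lx$ and $a=Lv$. For $\psi\in\cal P$ and $\phi\in C_c^\infty(\RR)$, stationarity gives
\[
0=\av{L(\phi\psi)}=\av{\phi'V\psi}+\av{\phi L\psi}.
\]
So the integrable function $p\av{V\psi|x}$ has the integrable weak derivative $p\av{L\psi|x}$. It therefore vanishes at $-\infty$, and
\begin{equation}\label{flux}
p(x)\av{V\psi|x}=\int_{-\infty}^x p(s)\av{L\psi|s}\,ds .
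\end{equation}
Such identities are meant for almost every $x$. The choice $\psi=1$ gives $\av{V|x}=0$, a relation found in Ref.~\cite{lp}.

Applying Dynkin's formula four times gives
\[
\av{\psi(X_\tau,\eta_\tau)|\cF_0}=\sum_{j=0}^3\frac{\tau^j}{j!}(L^j\psi)(X_0,\eta_0)+O(\tau^4).
\]
For $1\le n<\infty$, the $L^n$ norm of the remainder is at most $\tau^4/24$ times that of $(L^4\psi)(X_0,\eta_0)$. We use this for $\psi=x$ and $\psi=x^2$. At $x=x_0$, the first three powers of $L$ applied to $(x-x_0)^2$ equal $0$, $2v^2$ and $6va+2\sigma^2$. Hence the conditional mean $M^{(1)}$ and variance $M^{(2)}$ of $\Delta X$ satisfy, in $L^2(p\,dx)$,
\begin{equation}\label{jets}
M^{(1)}=\frac{\tau^2}{2}A_2+\frac{\tau^3}{6}A_3+O(\tau^4),\qquad M^{(2)}=\tau^2B_2+\tau^3B_3+O(\tau^4),
\end{equation}
where
\begin{equation}\label{AB}
A_2=\av{a|x},\quad A_3=\av{La|x},\quad B_2=\av{V^2|x},\quad B_3=\av{Va|x}+\sigma^2/3 .
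\end{equation}
For additive noise, the leading term $A_2=f/\theta$ appears in Ref.~\cite{dieball}.

These relations can be inverted. Equation~(\ref{flux}) with $\psi=v$ gives $(pB_2)'=pA_2$. By Lemma~\ref{lem_erg}, the continuous version of $pB_2$ has no zeros. Thus
\begin{subequations}\label{inv}
\begin{equation}
p=\frac{\rm const}{B_2}\exp\int_0^x\frac{A_2}{B_2}\,ds,
\end{equation}
where normalization fixes the constant. The choices $\psi=a$ and $\psi=v^2$, with $Lv^2=2va+\sigma^2$, give $J:=\av{Va|x}$ and $K:=\av{V^3|x}$:
\begin{equation}
J=\frac1p\int_{-\infty}^x pA_3\,ds,\qquad K=\frac1p\int_{-\infty}^x p\,(3B_3-J)\,ds .
\end{equation}
Inserting the expression (\ref{second}) for $a$ into $A_2$ and $J$, and using $\av{V|x}=0$, we obtain
\begin{equation}
\sigma^2=3(B_3-J),\qquad F=A_2-\frac{\sigma'}{\sigma}B_2,\qquad \Gamma=\frac1{B_2}\Big(\frac{\sigma'}{\sigma}K-J\Big).
\end{equation}
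\end{subequations}
These three functions are smooth, so they are determined everywhere.

It remains to find $\theta$. The function $\Omega:=\sigma(F/\sigma)'=g(f/g)'/\theta$ is now known, and Eq.~(\ref{sFG}) gives
\begin{equation}\label{quad}
\Gamma(x)+\theta\,\Omega(x)=1/\theta\qquad\text{for all }x .
\end{equation}
If $\Omega$ is not constant, subtracting this equation at two points gives $\theta$. If $\Omega=-\gamma/\theta$ is constant, then $\Gamma=\gamma+1/\theta$, and Eq.~(\ref{quad}), read as an equation for the correlation time, has the roots $\theta$ and $1/\gamma$. Both lead to the same Eq.~(\ref{second}). We have proved the following.

\begin{theorem}\label{thm1}
Under (A), Eqs.~(\ref{jets}) and (\ref{inv}) hold for every $\theta>0$. If the model is not essentially linear, then
\begin{equation}
\theta=-\frac{\Gamma(x_1)-\Gamma(x_2)}{\Omega(x_1)-\Omega(x_2)},\qquad f=\theta F,\qquad g=\theta\sigma,
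\end{equation}
for any two points with $\Omega(x_1)\ne\Omega(x_2)$. If it is essentially linear, the models obeying (A) with the same $A_2,A_3,B_2,B_3$ are exactly $(f,g,\theta)$ and $(f,g,\theta)/(\gamma\theta)$. These give the same law for the whole process $X$.
\end{theorem}

The exceptional pair is the exchange symmetry of Ref.~\cite{wk}, carried over by a change of variable.

\section{Gaussian reference process}\label{sec_gauss}

From now on the lag $\tau>0$ is fixed and arbitrary. In place of (A) we assume:

\smallskip
\noindent{\bf (B)} The map $h$ is onto $\RR$, and for some $\gamma>0$
\begin{equation}\label{B}
b'(z)=-\gamma+O(|z|^{-5}),\qquad |z|\to\infty .
\end{equation}

\noindent Then $b$ is Lipschitz and $b(z)+\gamma z$ is bounded. Solutions of Eq.~(\ref{lamperti}) stay within a bounded distance of solutions of the stable linear equation, so a stationary solution always exists by the Krylov--Bogolyubov argument.

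Put $\nu:=[2\gamma(1+\gamma\theta)]^{1/2}$, $H:=\nu h+z_*$ and $Z:=H(X)$. Then
\begin{equation}\label{Z}
\dot Z=-\gamma Z+c(Z)+\nu\eta,\qquad c(z):=\gamma z+\nu\,b\big((z-z_*)/\nu\big).
\end{equation}
We choose the constant $z_*$ such that $c(-\infty)=0$, and write $c_+:=c(+\infty)$. Both limits are approached with error $O(|z|^{-4})$. The model is essentially linear exactly when $c\equiv0$.

The only stationary solution of $\dot y=-\gamma y$ is zero. Therefore $Z=Y+D$, with
\begin{equation}
Y_t:=\nu\int_{-\infty}^te^{-\gamma(t-s)}\eta_s\,ds,\qquad D_t:=\int_{-\infty}^te^{-\gamma(t-s)}c(Z_s)\,ds .
\end{equation}
The process $D$ is bounded. The process $Y$ is Gaussian and obeys $d\dot Y=-[(\gamma+\kappa)\dot Y+\gamma\kappa Y]\,dt+\nu\kappa\,dW$. The variables $Y_0$ and $\dot Y_0$ are independent, with variances $1$ and $\gamma\kappa$. For $s\ge0$,
\begin{equation}\label{predict}
\av{Y_{t+s}|\cF_t}=\rho(s)Y_t+k(s)\dot Y_t,\qquad k(s):=\int_0^se^{-\gamma(s-s')-\kappa s'}ds',\qquad \rho(s):=e^{-\gamma s}+\gamma k(s).
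\end{equation}
The even extension of $\rho$ is the autocorrelation of $Y$. For $s\ge0$ we have $\rho'=-\gamma\kappa k$ and $k'=e^{-\gamma s}-\kappa k$. We shall need the constants
\begin{equation}\label{const}
r:=\rho(\tau),\quad \alpha:=e^{-\gamma\tau},\quad u:=-\rho'(\tau),\quad \mu:=\frac\kappa u=\frac1{r-\alpha},\quad d_0:=\frac{(1-\alpha)c_+}{\gamma},
\end{equation}
which satisfy $0<\alpha<r<1$ and $u>0$, and the functions
\[
q:=c/u,\qquad Q(z):=\int_{-\infty}^zq(y)\,dy .
\]

The next two lemmas are proved in Appendices~\ref{app_tilt}--\ref{app_exp}. Both describe quantities that depend only on the law of $(Z_0,Z_\tau)$.

\begin{lemma}\label{lem_tail}
Under (B), for fixed $z$ and $y\to+\infty$,
\[
\big[-2\ln P(Z_0\le z,\ Z_\tau>y)\big]^{1/2}=\frac{y-rz-d_0}{\sqrt{1-r^2}}+o(1).
\]
\end{lemma}

\begin{lemma}\label{lem_exp}
Under (B), there are numbers ${\cal N}_R>0$ and $\epsilon_R\to0$ such that, for every $\phi\in C_c^\infty(\RR)$ and $R\to\infty$,
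\begin{equation}\label{expansion}
\big\langle\phi(Z_0)\,e^{R(Z_\tau-rZ_0)}\big\rangle={\cal N}_R\Big\{\int\phi\,e^{U_0}\Big[1+\epsilon_Rz+\frac{U_1}{R}\Big]dz+O(R^{-7/6})\Big\}.
\end{equation}
The functions $U_0$ and $U_1$ do not depend on $\phi$ or $R$. With constants $\beta_0,\beta_1$ and a $C^2$ function $\Xi$, they satisfy
\begin{equation}\label{U}
U_0''=-1-rq',\qquad U_1=zQ-q+r\int_{-\infty}^zq^2\,dy+\Xi,\qquad \Xi''=-r\mu\,q+\beta_1q'+\beta_0 .
\end{equation}
\end{lemma}

The numbers ${\cal N}_R$ and $\epsilon_R$ contain the influence of the remote past, for which we have no formula. They will cancel. The term $-r\mu q$ is what separates the two time scales $1/\gamma$ and $\theta$.

\section{Identification from a single lag}\label{sec_lag}

Suppose that two models obey (B) and give the same law for $(X_0,X_\tau)$. Quantities of the second model carry a tilde.

We first recover the coordinate. Let $\Lambda(x,y):=[-2\ln P(X_0\le x,\,X_\tau>y)]^{1/2}$. Since $H$ is an increasing bijection of $\RR$, Lemma~\ref{lem_tail} gives
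\begin{equation}
\lambda(x):=\lim_{y\to\infty}[\Lambda(0,y)-\Lambda(x,y)]=\frac{r\,[H(x)-H(0)]}{\sqrt{1-r^2}},\qquad r=\lim_{y\to\infty}\frac{\lambda(y)}{\Lambda(0,y)} .
\end{equation}
Hence $\tilde r=r$ and $\tilde H=H+s$ for a constant $s$. In particular, $(\tilde Z_0-s,\tilde Z_\tau-s)$ has the law of $(Z_0,Z_\tau)$.

Next we recover the shape of the nonlinearity. Apply Lemma~\ref{lem_exp} to the first model with $\phi$ and to the second with $\phi(\cdot-s)$. For some $t_R>0$ that does not depend on $\phi$,
\begin{multline}\label{compare}
\int\phi\,e^{U_0}\Big[1+\epsilon_Rz+\frac{U_1}R\Big]dz+o(R^{-1})\\
=t_R\Big\{\int\phi\,e^{\tilde U_0(z+s)}\Big[1+\tilde\epsilon_R(z+s)+\frac{\tilde U_1(z+s)}R\Big]dz+o(R^{-1})\Big\}.
\end{multline}
One nonzero $\phi\ge0$ shows that $t_R$ has a limit $t_\infty\in(0,\infty)$. General $\phi$ then give $e^{U_0(z)}=t_\infty e^{\tilde U_0(z+s)}$. By Eq.~(\ref{U}), $\tilde q'(z+s)=q'(z)$. Both $q$ and $\tilde q$ vanish at $-\infty$, so
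\begin{equation}\label{qq}
\tilde q(z+s)=q(z).
\end{equation}

We now separate the time scales. Restrict Eq.~(\ref{compare}) to test functions with $\int\phi\,e^{U_0}dz=\int z\phi\,e^{U_0}dz=0$. The first two terms in each bracket then drop out exactly. Multiplying by $R$ and passing to the limit gives
\[
\int\phi\,e^{U_0}\,[\tilde U_1(z+s)-U_1(z)]\,dz=0
\]
for all such $\phi$. Thus $\tilde U_1(z+s)-U_1(z)$ is affine. By Eqs.~(\ref{U}) and (\ref{qq}) this difference equals $sQ(z)+\tilde\Xi(z+s)-\Xi(z)$. Its second derivative vanishes, which means
\begin{equation}\label{ode}
r(\mu-\tilde\mu)\,q+(s+\tilde\beta_1-\beta_1)\,q'=\beta_0-\tilde\beta_0 .
\end{equation}
Letting $z\to-\infty$ shows that the right-hand side is zero. If $\mu\ne\tilde\mu$, the only solution of Eq.~(\ref{ode}) that is bounded on $\RR$ is $q\equiv0$.

Assume that the first model is not essentially linear. Then $q\not\equiv0$, and so $\tilde\mu=\mu$. Equations~(\ref{predict}) and (\ref{const}) give
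\begin{equation}
e^{-\gamma\tau}=r-\frac1\mu,\qquad \gamma\int_0^\tau e^{-\gamma(\tau-t)-\kappa t}\,dt=\frac1\mu .
\end{equation}
The first equation fixes $\gamma$. The second then fixes $\kappa$, because its left-hand side is strictly decreasing in $\kappa$. Therefore $\theta$, $\nu$, $u$ and $g=\nu/H'$ agree for the two models, and $\tilde c(z+s)=c(z)$. Averaging Eq.~(\ref{Z}) gives $\gamma\av{Z_0}=\av{c(Z_0)}$ for the first model and $\gamma\av{Z_0+s}=\av{c(Z_0)}$ for the second. Hence $s=0$, and $f=g\,[c(H)-\gamma H]/\nu$ agrees as well.

If the first model is essentially linear, so is the second, by Eq.~(\ref{qq}). Both $Z_0$ and $\tilde Z_0$ are then centered, so again $s=0$. Conversely, any $\tilde\gamma,\tilde\kappa>0$ with $\tilde r=r$ define an essentially linear model through $\tilde X=H^{-1}(\tilde Y)$. It has the same pair law, since $(\tilde Y_0,\tilde Y_\tau)$ is centered Gaussian with unit variances and correlation $r$. As $\tilde\kappa$ runs from $0$ to $\infty$, $\tilde r$ decreases strictly from $1$ to $e^{-\tilde\gamma\tau}$. This completes the proof of our main result.

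\begin{theorem}\label{thm2}
Let $\tau>0$ be arbitrary, and let two models obey (B), each with its own $\gamma$ and $\theta$. Suppose that they give the same stationary law for $(X_0,X_\tau)$. If the first model is not essentially linear, then
\[
\tilde f=f,\qquad \tilde g=g,\qquad \tilde\theta=\theta .
\]
If it is essentially linear, the models obeying (B) with the same pair law are exactly the essentially linear ones with the same $H$ and $r$. There is one for each $\tilde\gamma>-\tau^{-1}\ln r$.
\end{theorem}

For bounded $g$, the data in Theorem~\ref{thm2} may be replaced by the conditional moments of $\Delta X$ of all orders at the single lag $\tau$. Indeed, $H^{-1}$ is then Lipschitz, so $X_\tau$ has exponential moments, and the conditional moments determine the conditional law for almost every $x$. By Lemma~\ref{lem_erg} this kernel has a positive density, so $p$ is its only invariant probability density.

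\section{Parameter estimation}\label{sec_est}

Theorem~\ref{thm2} can be combined with the minimum distance method \cite{wolfowitz}. For $M>1$, let ${\cal K}_M$ be the set of models such that, for some $\gamma$ and all $x$,
\[
\theta,\ \gamma,\ g(x)\in[1/M,M],\qquad |f(0)|\le M,\qquad |g(f/g)'(x)+\gamma|\le M(1+|x|)^{-5},
\]
and such that $g'$ and $g(f/g)'$ are $M$-Lipschitz. These models obey (B). By the Arzel\`a--Ascoli theorem, ${\cal K}_M$ is compact for convergence of $\theta$ and locally uniform convergence of $f,f',g,g'$.

The law $P_\vartheta$ of $(X_0,X_\tau)$ depends weakly continuously on $\vartheta\in{\cal K}_M$. To see this, note that $b(z)+\gamma z$ is bounded uniformly on ${\cal K}_M$, so the stationary laws are tight. For a given path of $W$, solutions depend continuously on the model and the initial point, uniformly on bounded time intervals. Every weak limit of stationary laws is therefore stationary for the limiting model, and Lemma~\ref{lem_erg} identifies it. The same continuous dependence then gives convergence of the pair laws.

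Given $X_0,X_\tau,\dots,X_{N\tau}$, let $P_N$ be the empirical law of the $N$ successive pairs. Let $\hat\vartheta_N\in{\cal K}_M$ minimize ${\rm dist}(P_N,P_\vartheta)$ to within $1/N$, where ${\rm dist}$ is the bounded Lipschitz metric. If the data come from $\vartheta\in{\cal K}_M$, ergodicity gives ${\rm dist}(P_N,P_\vartheta)\to0$ almost surely. Hence
\[
{\rm dist}(P_{\hat\vartheta_N},P_\vartheta)\le2\,{\rm dist}(P_N,P_\vartheta)+1/N\to0 .
\]
Every limit point of $\hat\vartheta_N$ thus has the pair law $P_\vartheta$. Compactness and Theorem~\ref{thm2} give the following.

\begin{corollary}
Let the true model lie in ${\cal K}_M$ and not be essentially linear. For any fixed sampling step $\tau>0$, almost surely $\hat\theta_N\to\theta$, and $\hat f_N\to f$ and $\hat g_N\to g$ locally uniformly together with their first derivatives.
\end{corollary}

\section{Examples}\label{sec_ex}

The linear model $f=-\gamma x$, $g=1$ provides a check of Eq.~(\ref{inv}). Here $M^{(1)}=[\rho(\tau)-1]x$ and $M^{(2)}=[1-\rho(\tau)^2]/\nu^2$, so that
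\[
A_2=-\gamma\kappa x,\qquad A_3=\gamma\kappa(\gamma+\kappa)x,\qquad B_2=\frac{\kappa^2}{2(\gamma+\kappa)},\qquad B_3=-\frac{\kappa^2}6 .
\]
Equation~(\ref{inv}) returns $J=-\kappa^2/2$, $\sigma=\kappa$, $F=-\gamma\kappa x$ and $\Gamma=\gamma+\kappa$, in agreement with Eq.~(\ref{sFG}).

The test case of Ref.~\cite{lp} is $f=-x+x^2/2-x^3/4$, $g=1+x^2/4$, for which the perturbative method loses accuracy near $\theta=0.1$. For large $C$, the function $\Psi=\int_0^xs\,ds/g(s)+C\eta^2$ satisfies $\Psi\to\infty$ and $L\Psi\to-\infty$ at infinity. A stationary solution thus exists for every $\theta$ \cite{khas}. The relation $\av{\eta|x}=-f/g$ needs no moment assumption, since $\av{\phi(X)V}=0$ for compactly supported $\phi$. By Jensen's inequality, $(f/g)(X_0)$ has all moments, and so has $X_0$, because $f/g\sim-x$. Finally, $g(f/g)'\sim-x^2/4$ is not constant. Theorem~\ref{thm1} therefore recovers this model for all $\theta>0$. The model does not obey (B).

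Assumption (B) holds whenever $g$ is constant and $f'=-\gamma$ on each of two outer half-lines, whatever the $C^1$ functions $f$ and $g>0$ do in between. It also holds for the bistable model $f=-x+2\tanh x$, $g=1$. For any $\theta$ and $\tau$, the pair law distinguishes this model from every other model obeying (B), including those with multiplicative noise.

\section{Conclusions}

A small correlation time is not needed to recover Eq.~(\ref{model}) from two-time statistics. Apart from the essentially linear models, the conditional mean and variance near zero lag suffice under (A), and the pair law at any one lag suffices under (B).

The remainder in Eq.~(\ref{jets}) is not claimed to be uniform as $\theta\to0$, so a practical use of Theorem~\ref{thm1} requires lags that resolve $\theta$. The proof of Theorem~\ref{thm2} uses rare events, and we obtain no convergence rate for the estimator. Rates, and identification from one lag for superlinear drift, are not settled here.

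\appendix

\section{Transition probabilities}\label{app_erg}

We prove Lemma~\ref{lem_erg}. The process $y=h(X)$ obeys
\[
d\dot y=[(b'(y)-\kappa)\dot y+\kappa b(y)]\,dt+\kappa\,dW,
\]
with a drift that is locally bounded on $h(\RR)\times\RR$. Apply Girsanov's theorem up to the exit times from compact subsets. For any initial point and any $t>0$, the law of the paths that do not explode on $[0,t]$ is then equivalent to the law of integrated Brownian motion, $d\dot y=\kappa\,dW$, restricted to paths that stay in $h(\RR)$.

The end point $(y_t,\dot y_t)$ of integrated Brownian motion has a positive density. Its bridges have full support among the $C^1$ paths with the given end data, so they stay in $h(\RR)$ with positive probability. All transition measures of $(X,V)$ are therefore equivalent to Lebesgue measure. The same follows for any stationary law and for the law of $(X_0,X_\tau)$. An invariant set of the sampled chain is null or has a null complement, so every stationary law is ergodic. Distinct ergodic laws are mutually singular, so there is only one.

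Given a bounded interval, there is a probability $\pi_0>0$ that $X$ crosses it during $[0,1]$ with $V\ge1$, again by the equivalence above. For $\phi\ge0$ supported in this interval,
\[
\int\phi\,p\,\av{V^2|x}\,dx=\Big\langle\int_0^1\phi(X_t)V_t^2\,dt\Big\rangle\ge\pi_0\int\phi\,dx .
\]
This gives the lower bound.

\section{Exponential tilting}\label{app_tilt}

In the remaining appendices (B) holds, $R\ge1$, and $C$ denotes constants that do not depend on $R$ or $t$. Define
\[
\frac{dP_R}{dP}:=\exp\Big[R(Y_\tau-rY_0)-\tfrac12R^2(1-r^2)\Big],\qquad m(t):=\rho(t-\tau)-r\rho(t),\qquad \zeta:=Y-Rm .
\]
The variable $Y_\tau-rY_0$ is a Wiener integral with a deterministic integrand, and $m(t)$ is its covariance with $Y_t$. By the Cameron--Martin--Girsanov theorem, $\zeta$ has under $P_R$ the law that $Y$ has under $P$. It obeys the same linear equation, driven by an $\cF_t$-Wiener process under $P_R$. We denote means under $P_R$ by $\av{\cdot}_R$. Note that
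\begin{equation}\label{Zdec}
Z_t=Rm(t)+\zeta_t+D_t .
\end{equation}

Equation~(\ref{predict}) gives $\rho(\tau+s)=r\rho(s)-uk(s)$, and hence
\begin{equation}\label{mk}
m(-s)=-u\,k(s),\qquad s\ge0 .
\end{equation}
On $[0,\tau]$ we have $m'(t)=\gamma\kappa[k(\tau-t)+rk(t)]>0$. So $m(t)$ has the sign of $t$ for all $t\le\tau$. The even function $\rho$ has a Lipschitz second derivative, and $k'(0)=1$, $k''(0)=-\gamma-\kappa$. Therefore, on both sides of zero,
\begin{equation}\label{mprime}
m'(t)=u\,[1+(\gamma+\kappa)t]+O(t^2).
\end{equation}
For $s\ge1$ we have $e^{-\gamma s}\le Ck(s)$, and so
\begin{equation}\label{kbound}
\rho(s)+|\rho'(s)|+|k'(s)|\le Ck(s).
\end{equation}
Put $\ell(t):=R|t|$ on $[-1,\tau]$ and $\ell(t):=Re^{\gamma t}$ for $t<-1$. Then, for $t\le\tau$ and any function $\psi\ge0$,
\begin{equation}\label{ell}
R|m(t)|\ge\ell(t)/C,\qquad R\int_{-\infty}^\tau e^{\gamma t}\psi(\ell(t))\,dt\le C\int_0^\infty\psi(w)\,dw .
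\end{equation}

Let $c_t^*:=c(Z_t)-c_+1_{\{t>0\}}$ and $S:=Z_\tau-rZ_0$. The definition of $D$ gives $S=Y_\tau-rY_0+d_0+G/R$, where
\begin{equation}\label{G}
G:=(\alpha-r)R\int_{-\infty}^0e^{\gamma t}c_t^*\,dt+\alpha R\int_0^\tau e^{\gamma t}c_t^*\,dt .
\end{equation}
For bounded $\phi$ it follows that
\begin{equation}\label{tilt}
\av{\phi(Z_0)e^{RS}}=e^{R^2(1-r^2)/2+Rd_0}\,\av{\phi(Z_0)e^G}_R .
\end{equation}
Both $|G|$ and $R|D_0|$ are bounded by $I:=R\int_{-\infty}^\tau e^{\gamma t}|c_t^*|\,dt$. We claim that
\begin{equation}\label{expmom}
\sup_{R\ge1}\av{e^{nI}}_R<\infty\qquad\text{for every }n>0 .
\end{equation}

Let $z_t$ be the positive part of ${\rm sgn}(t)Z_t$. By (B), $|c_t^*|\le C(1+z_t)^{-4}$. By Eq.~(\ref{Zdec}) and the boundedness of $D$, we have $1+R|m(t)|\le C(1+z_t)(1+|\zeta_t|)$. Thus
\begin{equation}\label{cstar}
|c_t^*|\le C\min\Big\{1,\frac{1+|\zeta_t|}{1+R|m(t)|}\Big\}^4 .
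\end{equation}
The exponent $4$ may be lowered to $3/2$. Hence $I$ is at most $C$ times the integral of $(1+|\zeta_t|)^{3/2}$ against the measure $Re^{\gamma t}(1+\ell(t))^{-3/2}dt$. By Eq.~(\ref{ell}), its mass is bounded uniformly in $R$. Jensen's inequality and the stationarity of $\zeta$ give
\[
\av{e^{nI}}_R\le\big\langle\exp[Cn(1+|Y_0|)^{3/2}]\big\rangle<\infty,
\]
which proves Eq.~(\ref{expmom}).

\section{Tail probabilities}\label{app_tail}

We prove Lemma~\ref{lem_tail}. Put $R:=(y-rz-d_0)/(1-r^2)$ and ${\cal A}:=\{Z_0\le z,\ Z_\tau>y\}$. On $\cal A$ we have $S>y-rz$. Markov's inequality with Eqs.~(\ref{tilt}) and (\ref{expmom}) gives
\[
P({\cal A})\le Ce^{-R^2(1-r^2)/2}.
\]

For the lower bound let $\Sigma:=\zeta_\tau-r\zeta_0$. Under $P_R$ it is a nondegenerate Gaussian variable, independent of $\zeta_0$, and $S=y-rz+\Sigma+G/R$. For $\varepsilon>0$, the event
\[
{\cal A}':=\{z-\varepsilon<Z_0\le z,\ \ \Sigma+G/R>\varepsilon,\ \ \Sigma<2\varepsilon\}
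\]
is contained in $\cal A$. By Eq.~(\ref{expmom}), $Z_0-\zeta_0=D_0$ and $G/R$ tend to zero in $P_R$-probability. So $P_R({\cal A}')$ has a positive limit. Since $dP/dP_R=\exp[-R^2(1-r^2)/2-R\Sigma]$, we get for large $R$
\[
P({\cal A})\ge C_\varepsilon^{-1}e^{-R^2(1-r^2)/2-2\varepsilon R}.
\]
As $\varepsilon$ is arbitrary, $-2\ln P({\cal A})=R^2(1-r^2)+o(R)$. Taking the square root proves the lemma.

\section{Expansion of the tilted averages}\label{app_exp}

We prove Lemma~\ref{lem_exp} by expanding $\av{\phi(Z_0)e^G}_R$ for large $R$. Let $\delta:=R^{-3/5}$, and let $T$ be the largest solution of $k(T)=\delta$. Then $1<T=O(\ln R)$. We split the integrals in Eq.~(\ref{G}) into the remote past $t<-T$, the crossing $|t|\le\delta$, and the remaining times. The remote past enters through the $\cF_{-T}$-measurable variable
\[
\Theta:=R\int_{-\infty}^{-T}e^{\gamma t}c(Z_t)\,dt,\qquad|\Theta|\le I .
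\]

Let $\cal E$ be the event on which
\[
I\le\ln R,\qquad \sup_{-T\le t\le\tau}(|\zeta_t|+|\dot\zeta_t|)\le\ln R,\qquad \sup_{|t|\le\delta}|\dot\zeta_t-\dot\zeta_0|\le R^{-1/5}.
\]
Its complement has $P_R$-probability $O(R^{-n})$ for every $n$. For the first condition this follows from Eq.~(\ref{expmom}). For the second, use the Gaussian tail of the supremum on each of $O(\ln R)$ unit intervals. For the third, the drift of $\dot\zeta$ contributes $O(\delta\ln R)$ when the second condition holds, and the Wiener part exceeds $R^{-1/5}/2$ with probability at most $C\exp(-R^{1/5}/C)$.

On $\cal E$, all $O$-terms below have deterministic constants, and $\simeq$ denotes equality up to $O(R^{-7/6})$. There we have $|Z_0-\zeta_0|=|D_0|\le R^{-1}\ln R$, and so $|Z_0|\le2\ln R$.

\subsection{The remaining times}

The function $k$ first increases and then decreases, and $k(\delta)\sim\delta$. Together with Eq.~(\ref{mk}) and $m'>0$ on $[0,\tau]$, this gives $R|m(t)|\ge R^{2/5}/C$ for $t\in[-T,\tau]$ with $|t|\ge\delta$. By Eqs.~(\ref{ell}) and (\ref{cstar}), the contribution of these times to $I$ is, on $\cal E$, at most
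\[
C(\ln R)^4\int_0^\infty\max(w,R^{2/5})^{-4}\,dw=O\big(R^{-6/5}(\ln R)^4\big)\simeq0 .
\]

\subsection{The crossing}

For $|t|\le\delta$ we have $D_t=O(\delta)$ on $\cal E$, because $\dot D=-\gamma D+c(Z)$ is bounded. Differentiating Eq.~(\ref{Zdec}) and using Eq.~(\ref{mprime}) gives
\[
\dot Z_t=Ru\,[1+(\gamma+\kappa)t]+\dot\zeta_0+c(Z_t)+O(R^{-1/5}).
\]
So $Z$ is increasing on this interval, and $Z_t-Z_0=Rut+O(R^{-1/5})$. In particular $\kappa t=\mu(Z_t-Z_0)/R+O(R^{-6/5})$. With $\omega:=\dot\zeta_0/u$ we obtain
\begin{equation}\label{jac}
\frac{Re^{\gamma t}}{\dot Z_t}=\frac1u\Big[1-\frac{\mu(Z_t-Z_0)+\omega+q(Z_t)}{R}+O(R^{-6/5})\Big].
\end{equation}
Put $q_+:=c_+/u$ and
\[
\chi_z(y):=\begin{cases}(\alpha-r)\,q(y),&y<z,\\ \alpha\,[q(y)-q_+],&y>z,\end{cases}
\]
\[
G_0(z):=\int\chi_z(y)\,dy,\qquad G_1(z):=-\int\chi_z(y)\,[\mu(y-z)+q(y)]\,dy .
\]
The integrals converge by (B), and differentiation gives
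\begin{equation}\label{Gprime}
G_0'=-rq+\alpha q_+,\qquad G_1'=\mu G_0-qG_0' .
\end{equation}

We substitute $y=Z_t$ in the part $|t|\le\delta$ of Eq.~(\ref{G}) and use Eq.~(\ref{jac}). The error term contributes $O(R^{-6/5}\ln R)$, because $\int|\chi_{Z_0}|\,dy=O(\ln R)$. The limits of integration are $Z_{\pm\delta}=\pm uR^{2/5}+O(\ln R)$. Since $\chi$ decays like $|y|^{-4}$, moving them to $\pm\infty$ costs $O(R^{-6/5})$. Hence, on $\cal E$,
\begin{equation}\label{Gexp}
G\simeq(\alpha-r)\Theta+G_0(Z_0)+\frac{G_1(Z_0)-\omega G_0(Z_0)}R .
\end{equation}
The same substitution gives $RD_0=\Theta+Q(Z_0)+O(R^{-1}\ln^2R)$. As $Q$ is Lipschitz,
\begin{equation}\label{Zexp}
Z_0\simeq\zeta_0+\frac{\Theta+Q(\zeta_0)}R .
\end{equation}

Let $\Phi:=\phi\,e^{G_0}$, a $C^2$ function with compact support. On this support $G_0$ and $G_1$ are bounded. We expand the exponential by Eq.~(\ref{Gexp}) and then apply Taylor's formula with Eq.~(\ref{Zexp}). On $\cal E$ this gives
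\begin{equation}\label{pathwise}
\phi(Z_0)e^G=e^{(\alpha-r)\Theta}\Big\{\Phi+\frac\Theta R\Phi'+\frac{\Phi'Q+\Phi G_1-\omega\Phi G_0}R+O(R^{-7/6})\Big\},
\end{equation}
where all functions on the right are evaluated at $\zeta_0$. By Eq.~(\ref{expmom}), the left-hand side and the explicit part of the right-hand side are bounded in $L^2(P_R)$. By the Cauchy--Schwarz inequality, the complement of $\cal E$ contributes only $O(R^{-2})$ to their means.

\subsection{Averaging over the remote past}

We condition the explicit part of Eq.~(\ref{pathwise}) on $\cF_{-T}$. The pair $(\zeta_0,\dot\zeta_0)$ is then Gaussian, with means
\[
\varepsilon_1=\rho(T)\zeta_{-T}+k(T)\dot\zeta_{-T},\qquad \varepsilon_2=\rho'(T)\zeta_{-T}+k'(T)\dot\zeta_{-T}.
\]
By Eq.~(\ref{kbound}), both are $O(\delta)$ in every $L^n(P_R)$, $n<\infty$. The conditional covariance matrix is ${\rm diag}(1,\gamma\kappa)$ minus the covariance matrix of $(\varepsilon_1,\varepsilon_2)$, and the latter is $O(\delta^2)$. Let $\varphi$ be the standard normal density. For any $\psi\in C_c^1(\RR)$ it follows that
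\begin{align*}
\av{\Phi(\zeta_0)|\cF_{-T}}_R&=\int\Phi\varphi\,dz+\varepsilon_1\int\Phi'\varphi\,dz+O(\varepsilon_1^2+\delta^2),\\
\av{\psi(\zeta_0)|\cF_{-T}}_R&=\int\psi\varphi\,dz+O(|\varepsilon_1|+\delta^2),\\
\av{\omega\,\psi(\zeta_0)|\cF_{-T}}_R&=O(|\varepsilon_2|+\delta^2).
\end{align*}
The last two formulas are needed only for terms that carry a factor $1/R$. By H\"older's inequality and Eq.~(\ref{expmom}), the total error after averaging is $O(\delta^2+\delta/R)=O(R^{-6/5})$. Define
\[
n_R:=\av{e^{(\alpha-r)\Theta}}_R,\qquad \epsilon_R:=\frac1{n_R}\big\langle e^{(\alpha-r)\Theta}(\varepsilon_1+\Theta/R)\big\rangle_R .
\]
Neither depends on $\phi$. Equation~(\ref{expmom}) and Jensen's inequality give $1/C\le n_R\le C$, and then $\epsilon_R=O(\delta)$. We arrive at
\[
\av{\phi(Z_0)e^G}_R=n_R\Big\{\int\Big[\Phi+\epsilon_R\Phi'+\frac{\Phi'Q+\Phi G_1}R\Big]\varphi\,dz+O(R^{-7/6})\Big\}.
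\]
Integration by parts replaces $\Phi'$ by $z\Phi$, and $\Phi'Q$ by $(zQ-q)\Phi$. With Eq.~(\ref{tilt}) this is Eq.~(\ref{expansion}), where
\[
U_0=-z^2/2+G_0,\qquad U_1=zQ-q+G_1 .
\]
Finally, let $\Xi:=G_1-r\int_{-\infty}^zq^2dy$. Equation~(\ref{Gprime}) gives $U_0''=-1-rq'$ and $\Xi'=\mu G_0-\alpha q_+q$. Hence
\[
\Xi''=-r\mu\,q-\alpha q_+\,q'+\mu\alpha q_+ ,
\]
which proves Eq.~(\ref{U}).

\end{document}
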